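# OpWheel: Optimal Order-Preserving Desensitization under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated tree boosting, a feature holder releases the order of a desensitized column. The OpBoost framework rates a desensitization algorithm by the probability $\gamma$ that a pair of values keeps its order. It relaxes Local Differential Privacy (LDP) because standard LDP algorithms leave $\gamma$ barely above $1/2$.

This paper determines how large $\gamma$ can be, for every pair, without any relaxation. For fixed $\epsilon$ and $n$ records in a domain of $k$ values, the optimum over all $\epsilon$-differentially private algorithms is
$$\gamma=\frac12+\frac{\kappa(\epsilon)+o(1)}{2\ln\min\{n,k\}},$$
where $\kappa$ is an explicit logarithmic energy. The standard algorithms give only $1/2+O(1/k)$. When $k\le n$, the optimum is attained by an LDP algorithm with a public key and constant time per value. With no key, $\gamma-1/2$ is still inverse polylogarithmic in $k$. Finally, when $n\ge k$, a prescribed $\gamma\in(1/2,1)$ costs a budget of exactly $(2\gamma-1+o(1))\ln k$.

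## 1 Introduction

A decision tree uses a numerical feature only through the order of its values. In OpBoost [1], the party holding a feature therefore randomizes the values and sends their ordinal numbers to the party holding the labels. Li et al. call such an algorithm *probabilistic order-preserving* if each pair keeps its order with a guaranteed probability $\gamma$. They compute $\gamma$ for Generalized Random Response (GRR), find it close to $1/2$, and turn to distance-based LDP (dLDP).

This leaves open how much of the loss is forced by LDP. We ask: **what is the largest $\gamma$ that an $\epsilon$-private algorithm can guarantee to every pair of distinct values?** We call $2\gamma-1$ the *advantage*.

**Observation.** There is a tempting argument that the advantage is $O(1/k)$. The two ends of the domain are hard to distinguish, and the $k-1$ adjacent pairs must share what little separates them. This is correct if larger inputs have stochastically larger outputs (Proposition 2.3). However, "is more likely to be larger" is not a transitive relation, as nontransitive dice show [18]. If an output distribution rotates around a circle, each value can beat its predecessor while the distribution never drifts. Choosing the speed of rotation at random serves all distances at once.

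**Contribution.** We obtain the following results.

***Optimal algorithms:*** Wheel-map attains advantage $(\kappa-o(1))/\ln k$ under $\epsilon$-LDP. Rank-map attains $(\kappa-o(1))/\ln n$ on any domain, including the real line. It also satisfies ranking differential privacy, where the Mallows algorithm of [3] has advantage $\Theta(1/n)$.

***A matching impossibility result:*** No $\epsilon$-private algorithm improves the constant $\kappa$, even by processing the whole column jointly.

***Other regimes:*** We find the budget needed for a constant advantage, bound the advantage available without a key, and determine the optimum under the partition-dLDP definition of [1].

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 2.1.** A randomizer $\mathcal R$ on $[k]=\{1,\dots,k\}$ is *$\epsilon$-LDP* if $\Pr[\mathcal R(x)\in S]\le e^\epsilon\Pr[\mathcal R(y)\in S]$ for all $x,y,S$. An algorithm on columns in $[k]^n$ is *$\epsilon$-DP* if the same inequality holds for columns differing in one entry.

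### 2.2 Order-Preserving Advantage

An algorithm maps a column $(x_i)$ to real numbers $(z_i)$. Their ordinal numbers are released, with ties broken uniformly at random.

**Definition 2.2.** The *advantage* of a pair with $x_i<x_j$ is $\mathbb E\operatorname{sgn}(z_j-z_i)$. This equals $2\gamma-1$, where $\gamma$ is the probability that the released order of the pair is correct. The advantage of an algorithm is the infimum over all columns and all such pairs.

For finite signed measures on the line, or their densities, put
$$\omega(P,Q)=\iint\operatorname{sgn}(v-u)\,dP(u)\,dQ(v).$$
This form is bilinear and antisymmetric. Call a randomizer *monotone* if its output law $P_x$ increases stochastically with $x$. GRR, the Laplace and Piecewise [10] mechanisms, and the Global-map of [1] are monotone.

**Proposition 2.3.** *A monotone $\epsilon$-LDP randomizer has advantage at most $e^\epsilon/(k-1)$.*

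*Proof.* Let $F_x(u)=P_x((-\infty,u))+\frac12P_x(\{u\})$. Then $\omega(P_x,P_y)=2\int(F_x-F_y)\,dP_x$. Since $F_x\ge F_{x+1}$ and $P_x\le e^\epsilon P_1$,
$$\sum_{x<k}\omega(P_x,P_{x+1})\le2e^\epsilon\int(F_1-F_k)\,dP_1=e^\epsilon\omega(P_1,P_k)\le e^\epsilon.\qquad\square$$

### 2.3 Logarithmic Energy

Identify $[0,1)$ with the circle $\mathbb T$, and write $\hat g(j)=\int g(u)e^{2\pi iju}du$. For $0<|s|<1$,
$$\operatorname{sgn}s=2s+\psi(s),\qquad\psi(s)=\sum_{j\ge1}\frac{2\sin2\pi js}{\pi j}.\tag{1}$$
The function $\psi$ is $1$-periodic and $|\psi|\le1$. Its partial sums are uniformly bounded, so we may integrate termwise. Define the energy $\mathcal E(g)=\sum_{j\ge1}|\hat g(j)|^2/j$ and the constant
$$\boxed{\ \kappa(\epsilon)=\max_{0\le w\le1}\left(\frac{e^\epsilon-1}{1+(e^\epsilon-1)w}\right)^{2}\sum_{j\ge1}\frac{\sin^2\pi jw}{\pi^2j^3}.\ }$$
It is positive and continuous in $\epsilon>0$. Fix a maximizer $w_*$ and let $\lambda=1/(1+(e^\epsilon-1)w_*)$. Let $f_*$ be the density equal to $\lambda e^\epsilon$ on $[0,w_*)$ and to $\lambda$ elsewhere.

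Call a probability density *flat* if its supremum is at most $e^\epsilon$ times its infimum.

**Lemma 2.4.** *Every flat density $f$ on $\mathbb T$ satisfies $\mathcal E(f)\le\mathcal E(f_*)=\kappa(\epsilon)\le\epsilon+3/2$.*

*Proof.* See Appendix A.1. $\square$

## 3 System Overview

We keep the architecture of OpBoost and change only the desensitization step. The feature holder may use three kinds of algorithm.

- **Plain.** One $\epsilon$-LDP randomizer is applied independently to each value.
- **Keyed.** A key is drawn independently of the data. It selects an $\epsilon$-LDP randomizer, which is applied independently to each value. The key may be published.
- **Joint.** An arbitrary $\epsilon$-DP algorithm is applied to the column.

Advantages are averaged over the key. The optimal advantages satisfy
$$\Delta_{\rm plain}(k)\le\Delta_{\rm key}(k)\le\Delta_{\rm joint}(n,k).$$
All three classes are available in vertical federated learning, because one party holds the entire column.

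## 4 Proposed Algorithms

### 4.1 Wheel-map

The basic component is a *wheel* with cutoff $\xi_0\in(0,1/2)$. Put $\Lambda=\ln(1/\sin\pi\xi_0)$.

> **Algorithm 1: Wheel**
> 1. Draw the key $(\phi,\xi)$. The phase $\phi$ is uniform on $\mathbb T$. Independently, the speed $\xi$ has density $\pi\cot(\pi\xi)/\Lambda$ on $[\xi_0,1/2]$.
> 2. For each value $x$, draw fresh noise $N\sim f_*$ and output $(\phi+\xi x+N)\bmod1$.

To sample $\xi$, set $\sin\pi\xi=(\sin\pi\xi_0)^U$ with $U$ uniform on $[0,1]$. Since $f_*$ is flat, the wheel is $\epsilon$-LDP for every key.

**Lemma 4.1.** *For integers at distance $t\ge1$, the advantage $D(t)$ of the wheel satisfies*
$$\Lambda D(t)\ge\max\{\kappa-2(e^\epsilon-1)t\xi_0,\ -\kappa\}.$$

*Proof.* See Appendix A.2. $\square$

The loss is linear in $t$, so a monotone algorithm can repay it. Let $\tau=\tanh(\epsilon/2)$. The one-bit randomizer [13] outputs $1$ with probability $\frac1{1+e^\epsilon}+\tau\frac{x-1}{k-1}$ and $0$ otherwise. It is $\epsilon$-LDP and has advantage $\tau t/(k-1)$ at distance $t$.

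**Wheel-map** sets $\xi_0=1/(2(e^\epsilon+1)k)$. Its key selects the wheel with probability $\Lambda/(\Lambda+1)$ and the one-bit randomizer otherwise.

**Theorem 4.2.** *For all $k\ge2$ and $\epsilon>0$, Wheel-map is a keyed algorithm with advantage at least*
$$\frac{\kappa(\epsilon)}{\ln k+\ln(e^\epsilon+1)+1}.$$

*Proof.* Here $2(e^\epsilon-1)\xi_0=\tau/k$. By Lemma 4.1, the advantage at distance $t$ is at least
$$\frac{\kappa-\tau t/k}{\Lambda+1}+\frac{\tau t/k}{\Lambda+1}=\frac\kappa{\Lambda+1}.$$
Finally, $\sin\pi\xi_0\ge2\xi_0$ gives $\Lambda\le\ln((e^\epsilon+1)k)$. $\square$

For example, $w=0.07$ shows that $\kappa(4)>1.44$. With $\epsilon=4$ and $k=2^{20}$, Wheel-map gives every pair an advantage above $0.076$. Every monotone randomizer gives some pair less than $0.000053$.

### 4.2 Rank-map

When $k\gg n$, we would like to apply the wheel to ranks. This is not private, because changing one value can shift all other ranks. We instead let the wheel advance at random places, and blur each place over a window.

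Fix an integer $R\ge2$ and a small $p>0$. Let $q_s=s^{-3}/\zeta(3)$ for integers $s\ge1$. A *layout* is a set of disjoint *windows*, each consisting of $R$ consecutive positions and carrying a *jump* $s\ge1$. Its weight is the product of $pq_s$ over its windows. The *label* of a position is the sum of the jumps of the windows that end before it.

> **Algorithm 2: Windowed wheel**
> 1. Sort the records, breaking ties by index. Add $R$ dummy positions at each end.
> 2. Draw a wheel key with $\xi_0=1/(n\ln n)$, and put $f_a(u)=f_*(u-\phi-a\xi)$.
> 3. Independently draw a layout with probability proportional to its weight.
> 4. Draw the outputs independently, one position or window at a time. A position outside the windows with label $a$ uses $f_a$. A window with label $a$ and jump $a'-a$ uses the joint density
> $$\frac1{Z_{a,a'}}\max_{0\le c\le R}\ \prod_{i\le c}f_a(u_i)\prod_{i>c}f_{a'}(u_i),$$
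> where $Z_{a,a'}\in[1,R+1]$ is the normalizing constant.
> 5. Discard the dummies.

The maximum in step 4 makes the probability of an output insensitive to the exact place of a window. Algorithm 2 serves pairs whose ranks are far enough apart. Nearby pairs are served by the following chain.

> **Algorithm 3: Chain**
> 1. Sort as above. Draw $\alpha$ from the exponential distribution with mean $1$.
> 2. Give the first record a uniform output on $\mathbb T$. Obtain each later output by adding, modulo $1$, an independent increment with density $1+\beta\cos(2\pi u-\alpha)$, where $\frac{1+\beta}{1-\beta}=e^{\epsilon/3}$.

**Rank-map** runs Algorithm 3 with probability $O(1/\ln n)$. Otherwise it runs Algorithm 2 with a budget slightly below $\epsilon$.

**Theorem 4.3.** *Fix $\epsilon>0$. With suitable parameters, Rank-map is $\epsilon$-DP on every ordered domain and has advantage at least $(\kappa(\epsilon)-o(1))/\ln n$ as $n\to\infty$.*

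*Proof.* See Appendices A.3 and A.4. $\square$

### 4.3 Digit-map

For large budgets we reveal a random subset of the digits. Let $\ell=\lceil\sqrt{\ln k}\rceil$, $B=\lceil k^{1/\ell}\rceil$ and $Q=\ell B$. Let $s$ be the largest integer with $\ell Q^s\le e^\epsilon$. Write $x-1$ with $\ell$ digits in base $B$, most significant first.

The key consists of a uniformly random set of $s$ digit positions and an independent uniform shift in $\mathbb Z_Q$ for each possible prefix. The codeword of $x$ lists the selected digits, each shifted modulo $Q$ by the shift of the full prefix preceding it. **Digit-map** outputs this codeword with probability $1-1/\ell$ and a uniform word otherwise. Words are ordered lexicographically.

**Theorem 4.4.** *Fix $\rho\in(0,1)$ and let $\epsilon=\rho\ln k$. For large $k$, Digit-map is a keyed algorithm with advantage at least $\rho-o(1)$.*

*Proof.* The likelihood ratio is at most $1+(\ell-1)Q^s\le e^\epsilon$. Also $s/\ell\to\rho$.

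Let $x<y$ first differ in digit $i$. Their codewords agree before that digit. If $i$ is selected, both digits receive the same shift, and their order is reversed with probability at most $B/Q=1/\ell$. If $i$ is not selected, all later symbols of the two codewords are independent and uniform, which gives advantage $0$. Each codeword is marginally uniform, so the advantage is also $0$ when either is replaced. The total is at least $(1-1/\ell)^2(1-2/\ell)s/\ell$. $\square$

## 5 Theoretical Analysis

### 5.1 Optimality among All Algorithms

Both upper bounds in this section rest on one inequality.

**Lemma 5.1.** *Let $3\le T\le d$ be integers. Let $f_0,f_1,\dots,f_d$ be random bounded probability densities on $[0,1)$ with $\mathcal E(f_x-f_0)\le K$ almost surely for all $x$. Then*
$$\min_{1\le x<y\le d}\mathbb E\,\omega(f_x,f_y)\le\frac{K+T/d}{\ln T-1}.$$

*Proof.* See Appendix A.5. $\square$

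A joint algorithm has no per-value densities. We construct substitutes from the posterior distribution of the column.

**Theorem 5.2.** *Let $m=\min\{n,k\}$ be large. For every $\epsilon>0$, with absolute implied constants,*
$$\Delta_{\rm joint}(n,k)\le\frac{\kappa(\epsilon)}{\ln m}\left(1+O\!\left(\frac{\ln\ln m}{\ln m}\right)\right)+O\!\left(\frac1{\ln^2m}\right).$$

*Proof.* See Appendix A.6. $\square$

**Corollary 5.3 (Main result).** *For fixed $\epsilon>0$, as $k\to\infty$ and $\min\{n,k\}\to\infty$ respectively,*
$$\Delta_{\rm key}(k)\sim\frac{\kappa(\epsilon)}{\ln k},\qquad\Delta_{\rm joint}(n,k)\sim\frac{\kappa(\epsilon)}{\ln\min\{n,k\}}.$$
*If instead $\epsilon=\rho\ln k$ with fixed $\rho\in(0,1)$, and $n\ge k$, both optima tend to $\rho$.*

*Proof.* Theorems 4.2–4.4 give the lower bounds. Theorem 5.2 gives the upper bounds, using $\Delta_{\rm key}(k)\le\Delta_{\rm joint}(k,k)$ and $\kappa\le\epsilon+3/2$. $\square$

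### 5.2 The Value of the Key

**Theorem 5.4.** *For each $\epsilon>0$ there are $c,C>0$ such that, for large $k$,*
$$\frac c{\ln^4k}\le\Delta_{\rm plain}(k)\le\frac C{\ln^2k}.$$

*Proof.* See Appendix A.7. $\square$

So the key is necessary for the optimal rate. The exponential improvement over monotone randomizers does not need it.

## 6 Discussion

### 6.1 Partition-dLDP

The partition-dLDP definition of [1] allows a likelihood ratio of $\exp(\lceil t/\theta\rceil\epsilon_{prt}+\theta\epsilon_{ner})$ at distance $t$, where $\theta$ is the partition length. Put $\epsilon_0=\epsilon_{prt}+\theta\epsilon_{ner}$. The Adj-map algorithm of [1] is monotone on each partition. By Proposition 2.3, its advantage is at most $e^{\epsilon_0}/(\theta-1)$.

**Corollary 6.1.** *Fix $\epsilon_0\ge\epsilon_{prt}>0$. As $\theta\to\infty$, uniformly in $k\ge\theta$, the optimal advantage of a keyed partition-dLDP algorithm is $(\kappa(\epsilon_0)+o(1))/\ln\theta$.*

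*Proof.* On $\theta$ consecutive values, such an algorithm is $\epsilon_0$-LDP. Corollary 5.3 gives the upper bound.

For the lower bound, take the wheel with budget $\epsilon_0$ and $\xi_0=1/(4\theta)$. By Lemma 4.1, $\Lambda D(t)\ge\kappa(\epsilon_0)-C\min\{1,t/\theta\}$ for a constant $C$. Laplace noise of scale $\theta/\epsilon_{prt}$ has advantage at least $c\min\{1,t/\theta\}$ for a constant $c>0$. Both algorithms satisfy partition-dLDP. Select the second with probability $C/(c\Lambda)$, and note that $\Lambda\sim\ln\theta$. $\square$

### 6.2 Scope of the Results

We optimize the guarantee for the worst pair. Monotone randomizers can do better on pairs at opposite ends of the domain. A fair coin between Wheel-map and such a randomizer keeps half of each guarantee.

The results concern order preservation, and we make no claim about the accuracy of trained trees. Rank-map is an asymptotic construction with large constants. The exact exponent in Theorem 5.4 remains open.

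## 7 Related Works

**Order-Preserving Desensitization.** OpBoost [1] supplies the criterion and analyzes particular algorithms. Roy Chowdhury et al. [2] combine dLDP with order-preserving encryption. Xu et al. [3] protect a ranking against the relocation of one item. Their Mallows algorithm gives adjacent items advantage $\tanh(\epsilon/(2n-2))$. Chen et al. [4] release a top set under the same privacy notion. Our proofs for Rank-map use only that neighboring inputs differ by one relocation, so Corollary 5.3 also gives the optimum $(\kappa+o(1))/\ln n$ for this notion. We know of no earlier determination of the optimal worst-pair probability in these models.

**Optimal LDP Mechanisms.** Kairouz et al. [6] show that two-level mechanisms are extremal for a broad class of utilities. Two-level noise is used in the Piecewise and Square Wave mechanisms [10, 11]. Boosting an arc of a circle is the idea of the wheel mechanism for set-valued data [12], whose name we borrow. Prefix-dependent shifts come from order-revealing encryption [14]. Ghazi et al. [5] estimate pairwise statistics under LDP by matrix factorization. Their goal is an aggregate estimate rather than the order of individual reports.

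**The Greater-Than Matrix.** Hilbert-kernel weights and Fourier witnesses are classical tools for this matrix [8]. Srinivasan and Yehudayoff [7] used them to show that its complex discrepancy is asymptotic to $\pi/(2\ln k)$. This is the closest mathematical precedent, and it explains the logarithmic scale. Our setting adds a privacy constraint, requires the comparison to be made by sorting, and allows joint processing. The posterior argument in Appendix A.6 builds on ideas from [15, 16]. The removal of the key uses Newman's sampling argument [17].

## 8 Conclusion

Pure differential privacy permits a worst-pair advantage of $(\kappa(\epsilon)+o(1))/\ln\min\{n,k\}$ and no more. The much smaller advantage of standard algorithms comes from their monotonicity. When the column is at least as long as the domain, a public key and independent noise already reach the optimum.

## References

[1] X. Li, Y. Hu, W. Liu, H. Feng, L. Peng, Y. Hong, K. Ren, Z. Qin. OpBoost: A vertical federated tree boosting framework based on order-preserving desensitization. arXiv:2210.01318.

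[2] A. Roy Chowdhury et al. Strengthening order preserving encryption with differential privacy. arXiv:2009.05679.

[3] S. Xu, W. W. Sun, G. Cheng. Ranking differential privacy. arXiv:2301.00841.

[4] J. Chen, M. Yu, P. Qiao, Y. Cao. Rank-aware differentially private release of listwise preferences for LLM alignment. arXiv:2610.37682.

[5] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305.

[6] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338.

[7] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703.

[8] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[9] A. Baernstein II, B. A. Taylor. Spherical rearrangements, subharmonic functions, and *-functions in n-space. *Duke Math. J.* 43, 1976.

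[10] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE 2019.

[11] Z. Li et al. Estimating numerical distributions under local differential privacy. SIGMOD 2020.

[12] S. Wang et al. Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms. *PVLDB* 13, 2020.

[13] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA* 113, 2018.

[14] N. Chenette, K. Lewi, S. Weis, D. Wu. Practical order-revealing encryption with limited leakage. FSE 2016.

[15] A. McGregor et al. The limits of two-party differential privacy. FOCS 2010.

[16] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.

[17] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.* 39, 1991.

[18] H. Steinhaus, S. Trybuła. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.* 7, 1959.

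## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 2.4

We use the rearrangement inequality on the circle [9]. It states that if an integrable kernel $k_0\ge0$ is a nonincreasing function of the distance to $0$, then an arc maximizes $\iint_{E\times E}k_0(u-v)\,du\,dv$ among sets $E$ of a given measure.

Since $\sum_{j\ge1}\cos(2\pi ju)/j=-\ln|2\sin\pi u|$, we have
$$\mathcal E(1_E)=-\iint_{E\times E}\ln|2\sin\pi(u-v)|\,du\,dv.$$
Adding $\ln2$ makes this kernel nonnegative. So for $|E|=w$, the energy is at most that of an arc, which is $\sum_j\sin^2(\pi jw)/(\pi^2j^3)$. Hence the density $f_E\propto1+(e^\epsilon-1)1_E$ has energy at most $\kappa$, with equality for $f_*$.

Any flat density is proportional to $1+(e^\epsilon-1)g$ with $0\le g\le1$. Since $g=\int_0^11_{\{g>s\}}ds$, it is a mixture of densities $f_E$. Convexity of $\mathcal E$ proves the first inequality.

Finally, $|\hat f_*(j)|\le1$, and Parseval's identity gives
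$$2\sum_{j\ge1}|\hat f_*(j)|^2=\|f_*\|_2^2-1\le e^\epsilon-1.\tag{2}$$
Splitting the energy at $j=e^\epsilon$ gives $\kappa\le(\epsilon+1)+1/2$. $\square$

### A.2 Proof of Lemma 4.1

Each output is marginally uniform, so the linear term in (1) has mean zero. The two outputs differ by $t\xi+N'-N$ modulo $1$. Therefore
$$D(t)=\sum_{j\ge1}\frac{2|\hat f_*(j)|^2}{\pi j}\,\mathbb E\sin(2\pi jt\xi).\tag{3}$$
For an integer $s\ge1$,
$$\sin(2\pi s\xi)\cot(\pi\xi)=1+2\sum_{l=1}^{s-1}\cos(2\pi l\xi)+\cos(2\pi s\xi).$$
This function has integral $1/2$ over $[0,1/2]$ and absolute value at most $2s$. Its integral over $[0,\xi_0]$ is thus at most $2s\xi_0$.

That integral is also at most $1$. Indeed, $\cot\pi\xi$ is positive and decreasing, so the integrals over successive intervals of length $1/(2s)$ alternate in sign and decrease in size. The first is at most $1$. Hence
$$\mathbb E\sin(2\pi s\xi)\ge\frac\pi\Lambda\left(\frac12-\min\{2s\xi_0,1\}\right).$$
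Substitute this into (3) with $s=jt$ and apply (2). $\square$

### A.3 Proof of Theorem 4.3: Privacy

Changing one value relocates one record in the sorted order. In Algorithm 3, the output density given $\alpha$ is a product of $n-1$ factors in $[1-\beta,1+\beta]$. A relocation replaces at most three of them, so that algorithm is $\epsilon$-DP.

For Algorithm 2, fix the key. For a word $z$ over $\mathbb T$ of any length, let $A(z)$ be the sum over layouts of the weight times the conditional density of $z$. Let $z$ have length $n+2R$, let $r$ be a non-dummy position, and let $z'$ be $z$ with position $r$ deleted. We claim that there is $C=C(R,\epsilon)$ such that, when $Cp<1$,
$$\lambda(1-Cp)\le\frac{A(z)}{A(z')}\le\frac{\lambda e^\epsilon}{(1-1/R)(1-Cp)}.\tag{4}$$

Suppose this holds. Arrange a fixed output vector, dummies included, according to two neighboring inputs. The two words become equal when the relocated record is deleted, and their densities have the same normalizing constant. So the privacy loss is at most
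$$\epsilon-\ln(1-1/R)-2\ln(1-Cp).\tag{5}$$
We prove (4) by dividing the layouts into three types.

**Step 1: Two nearby windows.** For any word $y$ and any interval of at most $2R$ positions, the layouts with two windows meeting the interval contribute at most $CpA(y)$.

To see this, take the first two such windows, with jumps $s$ and $s'$. Delete the second and give the first the jump $s+s'$. Only the density factors on at most $4R$ positions change. Each factor lies between positive constants depending on $R$ and $\epsilon$. So the density changes by a factor of at most some $C_1(R,\epsilon)$.

The old layout is determined by the new layout, the location of the deleted window, and the split $(s,s')$. There are at most $3R$ locations. Also $\sum_{s+s'=S}q_sq_{s'}\le16q_S$, because one of $s,s'$ is at least $S/2$. Thus $C=48RC_1$ works.

**Step 2: No window at $r$.** Deleting position $r$ is a bijection between layouts of $z$ with $r$ outside all windows and layouts of $z'$ with no window containing both $r-1$ and $r$. Corresponding terms have ratio $f_a(z_r)\in[\lambda,\lambda e^\epsilon]$.

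**Step 3: One isolated window at $r$.** Put $I=[r-R+1,r+R-1]$ and $I'=[r-R+1,r+R-2]$. Consider the layouts of $z$ in which one window contains $r$ and no other meets $I$. Consider also the layouts of $z'$ in which one window contains both $r-1$ and $r$ and no other meets $I'$.

In each family, group together layouts that differ only in the location of this window. The groups for $z$ and $z'$ correspond bijectively. Within corresponding groups, the weight, the labels $a,a'$, the constant $Z_{a,a'}$ and the factors outside $I$ and $I'$ are common.

Define
$$H(c)=\prod_{i\in I,\,i\le c}f_a(z_i)\prod_{i\in I,\,i>c}f_{a'}(z_i),$$
and define $H'(c)$ in the same way from $z'$ and $I'$. Up to the common factor, the two group sums are
$$S=\sum_{b=r-R}^{r-1}\ \max_{b\le c\le b+R}H(c),\qquad S'=\sum_{b=r-R}^{r-2}\ \max_{b\le c\le b+R}H'(c).$$
For $r-R\le b\le r-1$, put $u_b=\max_{b\le c\le b+R-1}H'(c)$, and let $U=\sum_bu_b$.

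We have $H(c)=f_{a'}(z_r)H'(c)$ for $c<r$, and $H(c)=f_a(z_r)H'(c-1)$ for $c\ge r$. Hence $S/U\in[\lambda,\lambda e^\epsilon]$.

Every interval $[b,b+R-1]$ contains $r-1$. Splitting it there shows that $u_b$ is the maximum of a nonincreasing sequence and a nondecreasing sequence. So $u_b$ first falls and then rises, and
$$S'=\sum_{b=r-R}^{r-2}\max\{u_b,u_{b+1}\}=U-\min_bu_b\in[(1-1/R)U,\ U].$$
It follows that $S/S'\in[\lambda,\lambda e^\epsilon/(1-1/R)]$.

Every layout not covered by Steps 2 and 3 has two windows meeting $I$ or $I'$, and is covered by Step 1. This proves (4). $\square$

### A.4 Proof of Theorem 4.3: Utility

Consider records at sorted positions $r$ and $r+t$ in Algorithm 2. Given the window locations, the jumps are independent with law $q$ and mean less than $2$. Deleting a specified window is an injection on sets of window locations and divides the weight by $p$. So each window occurs with probability at most $p$, and each position lies in a window with probability at most $Rp$.

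**Comparison with a wheel.** Define an ideal process in which every position with label $a$, even inside a window, draws independently from $f_a$. We have $\|f_a-f_{a+s}\|_1\le2e^\epsilon s\xi$. Comparing each product in step 4 with $f_a^{\otimes R}$ gives
$$Z_{a,a+s}-1\le2R^2e^\epsilon s\xi.$$
The maximum in step 4 is at least $f_a^{\otimes R}$. So $Z_{a,a+s}-1$ also bounds the total variation distance between the real and ideal laws of the window. Since $\mathbb E\xi\le1/(2\Lambda)$, the real and ideal advantages of the pair differ by at most $8R^3e^\epsilon p/\Lambda$.

Let $L\ge0$ be the difference between the two labels. It is independent of the key, and $\mathbb EL\le2(n+2R)$. The ideal advantage is $\mathbb ED(L)$, where $D(0)=0$. By Lemma 4.1 and the choice of $\xi_0$, the real advantage is at least
$$\frac{\kappa\Pr[L\ge1]-8R^3e^\epsilon p-o(1)}{\Lambda},\qquad\Lambda\sim\ln n.\tag{6}$$
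The $o(1)$ term is uniform over pairs.

Suppose $t>2R$. If $L=0$, no window meets $[r,r+t-R]$. We can then add a window inside this interval in at least $t-2R$ ways. Each addition multiplies the weight by $p$, and all resulting sets of windows are distinct. Hence $\Pr[L=0]\le1/(p(t-2R))$.

Given $\eta>0$, choose $R$ large, then $p$ small, then $t_0$ large. By (5) and (6), for large $n$, Algorithm 2 has these three properties:

- It is $(\epsilon+\eta)$-DP.
- It has advantage at least $-\eta/\Lambda$ on every pair.
- It has advantage at least $(\kappa-\eta)/\Lambda$ when $t\ge t_0$.

**Nearby pairs.** The outputs of Algorithm 3 are marginally uniform. Its increment has first Fourier coefficient $(\beta/2)e^{i\alpha}$, and its higher coefficients vanish. By (1), its advantage at rank distance $t$ is
$$\frac2\pi\left(\frac\beta2\right)^t\mathbb E\sin(t\alpha)=\frac2\pi\left(\frac\beta2\right)^t\frac t{1+t^2}>0.$$
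Let $c_0$ be the minimum of this over $1\le t\le t_0$. It does not depend on $n$. Select Algorithm 3 with probability $(\kappa+\eta)/(c_0\Lambda)$. Every pair then has advantage at least $(\kappa-\eta-o(1))/\Lambda$, and the mixture is $(\epsilon+\eta)$-DP.

Apply this construction with $\epsilon-\eta$ in place of $\epsilon$. Letting $\eta\to0$ sufficiently slowly and using the continuity of $\kappa$ finishes the proof. $\square$

### A.5 Proof of Lemma 5.1

Put $g_x=f_x-f_0$ and $\sigma_x=\omega(f_0,f_x)\in[-1,1]$. Each $g_x$ has integral zero. By bilinearity and (1),
$$\omega(f_x,f_y)=\sigma_y-\sigma_x+\sum_{j\ge1}\frac2{\pi j}\operatorname{Im}\!\big(\overline{\hat g_x(j)}\,\hat g_y(j)\big).\tag{7}$$
We sum (7) over $x<y$ with weights $h(y-x)$, where $h(t)=\max\{1/t-1/T,0\}$.

The polynomial $V(u)=\sum_{t\ge1}h(t)\sin2\pi tu$ is a Fejér mean of $(\pi/2)\psi$, so $|V|\le\pi/2$. For complex numbers $a_1,\dots,a_d$, it follows that
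$$\sum_{x<y}h(y-x)\operatorname{Im}(\bar a_xa_y)=\int_0^1\Big|\sum_xa_xe^{-2\pi ixu}\Big|^2V(u)\,du\le\frac\pi2\sum_x|a_x|^2.$$
So the series in (7) contributes at most $\sum_x\mathcal E(g_x)\le dK$.

By telescoping, $\sum_x(\sigma_{x+t}-\sigma_x)\le2t$. The other terms of (7) therefore contribute at most $\sum_t2t\,h(t)=T-1$.

The total weight is
$$\sum_{t\le T}(d-t)h(t)=d\Big(\sum_{t\le T}\frac1t-1\Big)-\frac{T-1}2\ge d(\ln T-1).$$
Take expectations and divide by the total weight. $\square$

### A.6 Proof of Theorem 5.2

**Reduction to flat densities.** Suppose laws $P_1,\dots,P_d$ on the line have flat densities with respect to a common probability measure $\mu$. Let $G$ be the quantile function of $\mu$, and put $f_x=(dP_x/d\mu)\circ G$. These are flat densities on $[0,1)$, and
$$\omega(f_x,f_y)=\omega(P_x,P_y).\tag{8}$$
Indeed, $G$ is nondecreasing and sends $f_x$ to $P_x$. On the set $\{G(u)=G(v)\}$, the product $f_x(u)f_y(v)$ is symmetric in $u,v$, so that set contributes zero.

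**Posterior laws.** Take an $\epsilon$-DP algorithm with advantage $\Delta$, and let $d\le m$. Run it on a uniformly random column in $[d]^n$. Let $\Pi$ be the released permutation, and let $Y_r$ be the true value of the record in output position $r$. Define
$$p_r(x)=\Pr[Y_r=x\mid\Pi,Y_1,\dots,Y_{r-1}].$$
Given $\Pi$, the posterior probabilities of two neighboring columns have ratio at most $e^\epsilon$. Summing over $Y_{r+1},\dots,Y_n$ shows that $p_r(x)\le e^\epsilon p_r(y)$ for all $x,y$.

Define random measures on $[n]$, writing $|\cdot|$ for total mass:
$$\nu_x=\frac dn\sum_r1_{\{Y_r=x\}}\delta_r,\qquad\rho_x=\frac dn\sum_rp_r(x)\delta_r,\qquad P_x=\frac{\rho_x}{|\rho_x|}.$$
Each $P_x$ is flat with respect to $\mu\propto\sum_r\min_yp_r(y)\,\delta_r$. Apply (8), Lemma 2.4, and Lemma 5.1 with $f_0=1$. For $3\le T\le d$, some $x<y$ satisfy
$$\mathbb E\,\omega(P_x,P_y)\le\frac{\kappa+T/d}{\ln T-1}.\tag{9}$$
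On the other hand, summing the advantage over ordered pairs of records gives, for every $x<y$,
$$\mathbb E\,\omega(\nu_x,\nu_y)\ge(1-1/n)\Delta.\tag{10}$$

**Comparing the two.** Write $\|\chi\|=\max_r|\chi([1,r])|$ for a signed measure $\chi$ on $[n]$. The partial sums of $\nu_x-\rho_x$ form a martingale. Doob's inequality gives
$$\mathbb E\|\nu_x-\rho_x\|^2\le4(d/n)^2\sum_r\mathbb Ep_r(x)=4d/n.$$
The mass $|\nu_x|$ has mean $1$ and variance at most $d/n$. Also
$$\|\rho_x-P_x\|=\big||\rho_x|-1\big|\le\big||\nu_x|-1\big|+\|\nu_x-\rho_x\|.$$
Hence $\|\nu_x-P_x\|$ has $L^2$ norm at most $5\sqrt{d/n}$.

For a positive measure $\nu$, we have $|\omega(\chi,\nu)|\le3\|\chi\|\,|\nu|$. Since $\mathbb E|\nu_y|^2\le2$, bilinearity and Cauchy–Schwarz give
$$\mathbb E\big|\omega(\nu_x,\nu_y)-\omega(P_x,P_y)\big|\le15(\sqrt2+1)\sqrt{d/n}\le40\sqrt{d/n}.$$
Combining this with (9) and (10),
$$(1-1/n)\Delta\le\frac{\kappa+T/d}{\ln T-1}+40\sqrt{d/n}.$$
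Take $d=\lfloor m/\ln^4m\rfloor$ and $T=\lfloor d/\ln m\rfloor$. $\square$

### A.7 Proof of Theorem 5.4

**Lower bound.** Let $\delta$ be the guarantee of Theorem 4.2. Draw $J=\lceil16\ln k/\delta^2\rceil$ independent keys of Wheel-map. By Hoeffding's inequality, the advantage of a given pair, averaged over these keys, falls below $\delta/2$ with probability at most $e^{-J\delta^2/8}\le k^{-2}$. So some list of keys works for all pairs. Fix such a list.

The plain randomizer chooses $i\in[J]$ uniformly and outputs $2i$ plus the Wheel-map output under key $i$. It is $\epsilon$-LDP. When two records choose different indices, the contribution to the advantage is zero by symmetry. They choose the same index with probability $1/J$. The advantage is therefore at least $\delta/(2J)=\Omega(\ln^{-4}k)$.

**Upper bound.** The output laws of a plain randomizer are flat with respect to their normalized minimum. By (8), we may replace them with flat densities $f_x\le e^\epsilon$ on $[0,1)$. Let $F_x$ be the corresponding distribution functions.

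Put $J=\lfloor\log_{16}k\rfloor$, and classify $x$ by the sequence $(\lfloor JF_x(i/J)\rfloor)_{i=1}^J$. These sequences are nondecreasing, so there are at most $\binom{2J}J\le\sqrt k$ classes. Some class has $d\ge\sqrt k$ members. Let $f_0$ be the density of one member.

For $x$ in this class, put $g=f_x-f_0$ and $G(u)=\int_0^ug$. Then $|g|\le e^\epsilon$ and $|G|\le(1+e^\epsilon)/J$. Since $G(0)=G(1)=0$, we have $|\hat g(j)|=2\pi j|\hat G(j)|$. Hence
$$\mathcal E(g)=2\pi\sum_{j\ge1}|\hat g(j)|\,|\hat G(j)|\le\pi\|g\|_2\|G\|_2=O(1/\ln k).$$
Apply Lemma 5.1 to the class, listed in increasing order, with $T=\lfloor\sqrt d\rfloor$. Some pair has advantage $O(\ln^{-2}k)$. $\square$
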